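# Privacy-preserving Q-Learning with Coarse-to-Fine Functional Noise: Optimal Rates in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning on a continuous state space when uniformly close reward functions must be indistinguishable. Wang and Hegde addressed this problem by adding functional noise at every update, at a level that grows with the number of updates and with no utility guarantee for continuous states. We give a Q-learning algorithm that is private for any number of updates, in any dimension, and under either pure or approximate differential privacy. It publishes a few value functions at increasing resolution and anchors each stage of training to the previous one. The resulting Bellman error is bounded independently of the discount factor. Assuming only that the optimal Q-function is Lipschitz, we bound both the error of the released Q-function and the loss of the released policy. Matching lower bounds show that both are minimax optimal up to universal constants.

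## 1 Introduction

A reward function records what an agent, or the population it serves, prefers. A published value function or policy can reveal these preferences. Differential privacy limits this leakage if we declare two rewards to be neighbors whenever $\|r-r'\|_\infty\le\Delta$. This requirement is demanding, because passing to a neighbor changes every reward that the learner observes.

Wang and Hegde [WH19] posed this problem for the state space $[0,1]$ and an $L$-Lipschitz value function approximator. Their main theorem calibrates Gaussian process noise to the square root of the number of updates. It adds a further failure probability to $\delta$, and it does not bound the accuracy of the result. The calibration also has a defect, which we exhibit in Section 4.

The dependence on the number of updates can be removed by learning $Q^*$ first and perturbing it once. However, $Q^*$ has sensitivity $H\Delta$, where $H=1/(1-\gamma)$, and acting greedily multiplies the error by $H$ again. Perturbing a discretized reward is another option, but the reward and the dynamics may be arbitrarily irregular even when $Q^*$ is Lipschitz.

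We show that the horizon has to be paid for only once. Our algorithm first publishes a coarse value function. It then solves a Bellman equation that is pulled toward this public function. The pull lowers the sensitivity, so the solution can be published at twice the resolution, and the process repeats.

The algorithm is $(\epsilon,\delta)$-differentially private on $[0,1]^d$, including when $\delta=0$, whichever approximator, optimizer and number of updates are used within a stage. With $m$ actions, an $L$-Lipschitz $Q^*$, $0<\delta\le\epsilon^2/100$ and small $\Delta$, it attains the minimax policy loss, which we show to be
$$
\Theta\Big(H\,L^{\frac d{d+2}}\Big(\frac{\Delta\sqrt{\ln(1/\delta)}\,\log m}{\epsilon}\Big)^{\frac2{d+2}}\Big).
$$
The implied constants are universal. We also determine the rate for pure privacy and for every $\Delta$. Any method that merely calibrates to the sensitivity of $Q^*$ loses a further factor $H^{2/(d+2)}$ in the display above.

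**Related Works.** The closest work is [WH19], whose analysis was carried over to prospect-theoretic objectives in [RRMP22]. Benvenuti et al. [BHF+23] compare input and output perturbation for finite MDPs whose neighboring rewards differ in one entry. Private linear programming [HRRU14] also applies to finite MDPs. Mechanisms for publishing a single function appear in [HRW13, AR17]. Another line of research protects one trajectory among many [BGP16, VBKW20], recently with continuous spaces or general function approximation [CGQY26, HZ26]. Those guarantees do not cover a change in every observed reward. We know of no earlier minimax bound on the policy loss in the model of [WH19].

Several ideas in our algorithm come from elsewhere. Increasing a regularizer while decreasing the noise is the localization method of private convex optimization [FKT20]. It is closely related to recursive regularization [All18, ABG+23, BGM23]. Anchored fixed-point iterations go back to Halpern [Hal67] and were used for value iteration in [LR23]. Coarse-to-fine dynamic programming is analyzed in [CT91], nonexpansive approximators in [Gor95], and value iteration with Lipschitz envelopes in [TFZ+20]. Our contribution is to localize the Bellman error in the supremum norm and to couple the regularizer to the resolution, so that the cost of all stages is a geometric series.

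Our lower bound uses the fingerprinting method [BUV14], combined with group privacy as in [SU16]. Related bounds for private selection are in [SU17, JRSS23]. We prove directly the version we need, which is tight jointly in the number of selections, the number of actions and $\delta$.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Lipschitz Value Functions

The state space is $\mathcal S=[0,1]^d$ with the maximum norm $|\cdot|$, and there are $m\ge2$ actions. The transition kernel $\mathcal T$ is an arbitrary Borel kernel, and the reward $r$ is an arbitrary bounded Borel function. The initial distribution is $\rho_0$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

Write $\mathcal Tv(s,a)=\int v\,d\mathcal T(\cdot\mid s,a)$, and let $V^\pi$ be the value of a stationary policy $\pi$. The optimal values satisfy
$$Q^*=r+\gamma\mathcal TV^*,\qquad V^*=\max_aQ^*(\cdot,a).$$

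Throughout, $\|\cdot\|$ is the supremum norm, and $c,C$ are positive universal constants. Fix $L>0$ and let $\mathrm{Lip}$ be the set of $L$-Lipschitz functions on $\mathcal S$. It is closed and convex. *Level $j$* is the partition of $\mathcal S$ into $2^{jd}$ cubic cells of side $2^{-j}$.

### 2.2 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P(\mathcal M(r)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(r')\in E)+\delta$ for all events $E$ and all rewards with $\|r-r'\|\le\Delta$.

The normalization in [WH19] is $\Delta=1$. A mechanism on vectors or functions is DP *at sensitivity $D$* if the same inequality holds for inputs within distance $D$. We use the standard composition and post-processing theorems [DR14].

Assume $0<\epsilon\le1$ and $0\le\delta\le1/e$. Put $\ell=\ln(1/\delta)\in[1,\infty]$ and
$$\psi(n)=\frac1\epsilon\min\{n,\sqrt{n\ell}\}.$$
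For $n\ge1$ we have $\psi(n)\ge1$, and $\psi(n)/\sqrt n$ is nondecreasing. Running a mechanism with *share* $b\in(0,1]$ means running it with parameters $(b\epsilon,b\delta)$. This multiplies $\psi$ by at most $b^{-3/2}$, since $\ell+\ln(1/b)\le\ell/b$.

**Vector-output mechanisms.** We use the following known result.

**Proposition 2** ([SU16, GKM21]). *There is a universal $C_0$ such that, for all $n$ and $D$, some mechanism that is $(\epsilon,\delta)$-DP at sensitivity $D$ maps each $y\in\mathbb R^n$ to a vector $z$ with $\mathbb E\|z-y\|\le C_0D\psi(n)$.*

The branch $n/\epsilon$ is attained by additive noise with density proportional to $\exp(-\epsilon\|\cdot\|/D)$ [SU16]. The branch $\sqrt{n\ell}/\epsilon$ is the main theorem of [GKM21]. Appendix A derives the following counterpart for choosing actions.

**Lemma 3.** *Some mechanism that is $(\epsilon,\delta)$-DP at sensitivity $D$ maps each table $y\in\mathbb R^{n\times m}$ to actions $a_1,\dots,a_n$ with*
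$$\mathbb E\max_i\big(\max_ay_{ia}-y_{ia_i}\big)\le CD\psi(n)\log_2m.$$

**Function-output mechanisms.** For $f:\mathcal S\to\mathbb R^k$, define $\mathrm{Release}(f,j,D,b)$ as follows. Evaluate $f$ at the centers $x$ of the level-$j$ cells. Apply Proposition 2 to these $k2^{jd}$ numbers, with sensitivity $D$ and share $b$, to obtain values $z_x$. Return, componentwise,
$$u(s)=\min_x\{z_x+L|s-x|\}.$$

**Lemma 4.** *Release is $(b\epsilon,b\delta)$-DP at sensitivity $D$, and the components of $u$ are in $\mathrm{Lip}$. If the components of $g$ are in $\mathrm{Lip}$, then $\|u-g\|\le\max_x\|z_x-g(x)\|+L2^{-j}$. In particular, for fixed $g$,*
$$\mathbb E\|u-g\|\le\|f-g\|+L2^{-j}+C_0b^{-3/2}D\,\psi(k2^{jd}).$$

*Proof.* Privacy follows by post-processing. The quantity $g(x)+L|s-x|$ is at least $g(s)$ for every center $x$. For the center nearest to $s$, it is at most $g(s)+L2^{-j}$. ∎

Optimizing the level gives the rate for publishing $k$ Lipschitz functions of sensitivity $D$:
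$$\mathcal R_k(D)=\min_{j\ge0}\big\{L2^{-j}+D\psi(k2^{jd})\big\}.$$
Call $j\ge0$ *affordable* if $D\psi(k2^{jd})\le L2^{-j}$. Let $\mathrm{lev}_k(D)$ be the largest affordable level, or $0$ if there is none. Then
$$L2^{-j}+D\psi(k2^{jd})\le4\mathcal R_k(D)\qquad\text{for }j=\mathrm{lev}_k(D).\tag{1}$$
Indeed, if $j$ is affordable, the left side is at most $2L2^{-j}$, while every term of the minimum is at least $L2^{-j-1}$. Otherwise the left side is at most $2D\psi(k)\le2\mathcal R_k(D)$.

When $D\psi(k)\le L$, balancing the two terms shows that, within a factor of $4$,
$$\mathcal R_k(D)\asymp\min\Big\{L^{\frac d{d+1}}\Big(\frac{kD}\epsilon\Big)^{\frac1{d+1}},\ L^{\frac d{d+2}}\Big(\frac{D\sqrt{k\ell}}\epsilon\Big)^{\frac2{d+2}}\Big\}.\tag{2}$$

## 3 Coarse-to-Fine Private Q-Learning

### 3.1 Our Algorithm

A *buffer* is a nonempty set $X\subseteq\mathcal S$ together with next-state distributions $\hat{\mathcal T}(\cdot\mid x,a)$ for all $x\in X$ and all actions $a$. It is collected without reference to the rewards. In a *sampled* buffer, $X$ is finite and $\hat{\mathcal T}$ is the empirical distribution of observed transitions. In the *exact* buffer, $X=\mathcal S$ and $\hat{\mathcal T}=\mathcal T$.

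For a bounded Borel function $v$, define the fitted backup
$$
\mathcal B_rv(s,a)=\inf_{x\in X}\big\{r(x,a)+\gamma\hat{\mathcal T}v(x,a)+L|s-x|\big\},\qquad F_rv=\max_a\mathcal B_rv(\cdot,a).
$$
Each $\mathcal B_rv(\cdot,a)$ lies in $\mathrm{Lip}$, and so does $F_rv$. Moreover, for every constant $t$,
$$
\|F_rv-F_{r'}v'\|\le\|\mathcal B_rv-\mathcal B_{r'}v'\|\le\|r-r'\|+\gamma\|v-v'\|,\qquad F_r(v+t)=F_rv+\gamma t.\tag{3}
$$
Let $\bar v\in\mathrm{Lip}$ be the fixed point of $F_r$.

The stages run from level $j_0=\mathrm{lev}_1(H\Delta)$ to level $J=\mathrm{lev}_1(\Delta)\ge j_0$. Write $\psi_j=\psi(2^{jd})$. The first stage has share $b_{j_0}=1/4$ and anchor weight $\lambda_{j_0}=0$. For $j_0<j\le J$, set
$$
b_j=\frac{2^{-(J-j)/4}}{32},\qquad\tau_j=\Delta\,b_j^{-3/2}\psi_j,\qquad\lambda_j=\frac{\tau_j}{L2^{-j}}.
$$

> **Algorithm 1: Private Q-Learning with Coarse-to-Fine Functional Noise**
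>
> **Input:** a buffer and the reward $r$. **Parameters:** $\epsilon,\delta,\Delta,L$.
>
> 1. Set $u_{j_0-1}=0$.
> 2. For $j=j_0,\dots,J$:
>    - (a) Train a bounded Borel function $w$, by any method, until
>    $$\|F_rw-w-\lambda_j(w-u_{j-1})\|\le\Delta.\tag{4}$$
>    - (b) Publish $u_j=\mathrm{Release}\big(w,\ j,\ 3\Delta/(\lambda_j+1-\gamma),\ b_j\big)$.
> 3. Compute $q=\mathcal B_ru_J$.
> 4. Publish $\hat Q=\mathrm{Release}(q,\mathrm{lev}_m(\Delta),\Delta,1/4)$.
> 5. Apply Lemma 3, with sensitivity $\Delta$ and share $1/4$, to the values of $q$ at the centers of level $\mathrm{lev}_1(\Delta\log_2m)$. Publish the policy $\hat\pi$ that plays the selected action throughout each cell.

**Insight into the algorithm design.** An anchor of weight $\lambda$ lowers the sensitivity from order $H\Delta$ to order $\Delta/\lambda$. In exchange, the Bellman error grows by $2\lambda$ times the error of the previous release. At level $j$ this increase is of order $\tau_j$. Coarse levels have few cells, so they are cheap even with a small share of the budget, and the finest level dominates the sum.

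The infimum in $\mathcal B_r$ has two roles. It keeps the solution of every stage Lipschitz. It also makes the backup pessimistic, so a small fitted Bellman error certifies a good policy however irregular the dynamics are.

### 3.2 Privacy, Efficiency, and Utility

**Privacy analysis.** The analysis has three parts: the sensitivity of a stage, the growth of the Bellman error between stages, and the sum over levels. Together they give our main theorem.

**Theorem 5.** *For every MDP, every buffer and every training method in step 2(a), the output $(u_{j_0},\dots,u_J,\hat Q,\hat\pi)$ of Algorithm 1 is $(\epsilon,\delta)$-DP. This remains true if the buffer's states and transitions are published. Moreover, for every reward $r$,*
$$\mathbb E\|F_ru_J-u_J\|\le C\,\mathcal R_1(\Delta),\qquad\mathbb E\|u_J-\bar v\|\le C\,\mathcal R_1(H\Delta).$$

The first bound is the rate for publishing one function of sensitivity $\Delta$. It does not involve the horizon, the number of actions, the number of samples or the number of updates.

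The proof uses two lemmas, both forms of the standard resolvent estimate for nonexpansive maps. Fix $u\in\mathrm{Lip}$ and $\lambda\ge0$. The map $v\mapsto(F_rv+\lambda u)/(1+\lambda)$ is a contraction of $\mathrm{Lip}$ into itself. Its fixed point $w^\circ\in\mathrm{Lip}$, which we call the *anchored solution*, satisfies
$$F_rw^\circ-w^\circ=\lambda(w^\circ-u).$$

**Lemma 6.** *Suppose $w$ passes the test (4) for $(r,\lambda,u)$, and $w'$ passes it for $(r',\lambda,u)$, where $\|r-r'\|\le\Delta$. Then*
$$\|w-w^\circ\|\le\frac{\Delta}{\lambda+1-\gamma},\qquad\|w-w'\|\le\frac{3\Delta}{\lambda+1-\gamma}.$$

*Proof.* Let $Av=(1+\lambda)v-F_rv$. By (3) and the triangle inequality,
$$\|Av-Av'\|\ge(\lambda+1-\gamma)\|v-v'\|.\tag{5}$$
We have $Aw^\circ=\lambda u$ and $\|Aw-\lambda u\|\le\Delta$. Since $\|F_rw'-F_{r'}w'\|\le\Delta$, we also have $\|Aw'-\lambda u\|\le2\Delta$. Apply (5) to the pairs $(w,w^\circ)$ and $(w,w')$. ∎

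**Lemma 7.** *For every bounded Borel $v$,*
$$\|F_rw^\circ-w^\circ\|\le\|F_rv-v\|+2\lambda\|u-v\|.$$

*Proof.* We have $Aw^\circ-Av=\lambda(u-v)+(F_rv-v)$. Hence (5) gives $\lambda\|w^\circ-v\|\le\lambda\|u-v\|+\|F_rv-v\|$. Finally,
$$\|F_rw^\circ-w^\circ\|=\lambda\|w^\circ-u\|\le\lambda\|w^\circ-v\|+\lambda\|u-v\|.\qquad∎$$

*Proof of Theorem 5.* We begin with privacy. The law of the buffer does not depend on $r$, so we condition on it. Fix neighbors $r,r'$ and the releases before stage $j$. By Lemma 6, any function accepted under $r$ and any function accepted under $r'$ are within the sensitivity used in step 2(b). Their releases therefore satisfy the $(b_j\epsilon,b_j\delta)$ privacy inequality. This holds for every such pair, so it survives averaging over the randomness and hidden state of the training method.

Given $u_J$, the function $q$ has sensitivity $\Delta$ by (3). Thus steps 4 and 5 each use share $1/4$. The shares sum to at most $\frac34+\frac1{32}\sum_{i\ge0}2^{-i/4}<1$, and adaptive composition proves privacy.

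For accuracy, let $C_1=2+24C_0$. We define comparison functions $w_j$ and track
$$e_j=\|u_j-w_j\|,\qquad\varrho_j=\|F_rw_j-w_j\|.$$

*The first stage.* Its anchored solution is $\bar v$. Lemmas 4 and 6 give
$$\mathbb E\|u_{j_0}-\bar v\|\le L2^{-j_0}+(1+24C_0)H\Delta\psi_{j_0}.\tag{6}$$
If $H\Delta\psi_{j_0}\le L2^{-j_0}$, take $w_{j_0}=\bar v$, so that $\varrho_{j_0}=0$.

Otherwise $j_0=0$, and a single value $z$ is released at the center $x$ of $\mathcal S$. Take $w_0=\bar v+z-\bar v(x)$. Then $e_0\le L$ by Lemma 4, and $\varrho_0=|z-\bar v(x)|/H$ by (3). Proposition 2 and Lemma 6 give $\mathbb E|z-\bar v(x)|\le(1+24C_0)H\Delta\psi_0$. In both cases,
$$\mathbb Ee_{j_0}\le C_1L2^{-j_0},\qquad\mathbb E\varrho_{j_0}\le C_1\Delta\psi_{j_0}.\tag{7}$$

*Later stages.* For $j>j_0$, let $w_j$ be the anchored solution for $(\lambda_j,u_{j-1})$. Apply Lemmas 4 and 6 conditionally on the past. Since $\Delta\le\tau_j$,
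$$\mathbb Ee_j\le\frac\Delta{\lambda_j}+L2^{-j}+\frac{3C_0\tau_j}{\lambda_j}\le C_1L2^{-j}.$$
Lemma 7 with $v=w_{j-1}$ gives $\varrho_j\le\varrho_{j-1}+2\lambda_je_{j-1}$. Hence $\mathbb E\varrho_j\le\mathbb E\varrho_{j-1}+4C_1\tau_j$.

For $j>j_0+1$ we have $\tau_{j-1}/\tau_j\le2^{3/8}2^{-d/2}\le2^{-1/8}$, so $\sum_{j_0<i\le j}\tau_i\le13\tau_j$. Together with (7) and $\Delta\psi_{j_0}\le\tau_j$, this yields
$$\mathbb E\varrho_j\le53C_1\tau_j\qquad(j_0<j\le J).\tag{8}$$

*The two bounds.* By (7) if $J=j_0$, and by (8) otherwise, $\mathbb E\varrho_J\le C\Delta\psi_J$. Therefore, by (3) and (1),
$$\mathbb E\|F_ru_J-u_J\|\le\mathbb E\varrho_J+2\mathbb Ee_J\le C(\Delta\psi_J+L2^{-J})\le4C\,\mathcal R_1(\Delta).$$
For $j>j_0$ we have $\|w_j-u_{j-1}\|=\varrho_j/\lambda_j$, so (8) gives $\mathbb E\|u_j-u_{j-1}\|\le54C_1L2^{-j}$. Summing over $j$ and adding (6) bounds $\mathbb E\|u_J-\bar v\|$ by a constant times $L2^{-j_0}+H\Delta\psi_{j_0}$. Apply (1) once more. ∎

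**Time complexity.** The test (4) can always be met by the updates $w\leftarrow(F_rw+\lambda_ju_{j-1})/(1+\lambda_j)$. Each update multiplies the left side of (4) by at most $\gamma/(1+\lambda_j)$. For a sampled buffer with $T$ transitions, an update needs $w$ only at the stored next states and takes $O(Tm|X|d)$ operations.

There are at most $2+\log_2H$ stages. Indeed, if $J>j_0$, then $2^J\psi_J\le L/\Delta<H2^{j_0+1}\psi_{j_0+1}$, so $2^{J-j_0-1}<H$.

**Utility analysis.** Let $\zeta=\max_a\inf_{f\in\mathrm{Lip}}\|Q^*(\cdot,a)-f\|$. This is zero when $Q^*$ is $L$-Lipschitz. It never exceeds the approximation error of an $L$-Lipschitz neural network.

**Theorem 8.** *With the exact buffer, in every MDP,*
$$
\begin{aligned}
\mathbb E\|\hat Q-Q^*\|&\le C\big(\mathcal R_1(H\Delta)+\mathcal R_m(\Delta)+H\zeta\big),\\
\mathbb E\|V^*-V^{\hat\pi}\|&\le CH\big(\mathcal R_1(\Delta\log_2m)+\zeta\big).
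\end{aligned}
$$

A simulator can replace knowledge of the dynamics. Let $d^\pi$ be the normalized discounted state occupancy of $\pi$ from $\rho_0$. A distribution $\nu$ has *coverage* $\Gamma$ if $d^\pi\le\Gamma\nu$ for each of the finitely many policies that step 5 can return. If $\rho_0$ and $\mathcal T$ have densities bounded by $\Gamma$, the uniform distribution qualifies. In any MDP, the uniform mixture of these occupancies has finite, though possibly exponential, coverage and can be sampled by simulation.

**Proposition 9.** *Suppose $\zeta=0$ and $\nu$ has coverage $\Gamma$. Let $p$ be any power of two, and put $n=p^d$ and*
$$N=\big\lceil\Gamma mp\,(1+\ln m+2n\ln(p+1))\big\rceil,\qquad B=\big\lceil p^2\big(n+\ln(m(n+N))\big)\big\rceil.$$
*Let $X$ consist of the centers of the $n$ cells of side $1/p$ and of $N$ independent draws from $\nu$. Form each $\hat{\mathcal T}(\cdot\mid x,a)$ from $B$ independent transitions. Then both bounds of Theorem 8 hold with $L/p$ in place of $\zeta$, where the policy loss is measured by $\int(V^*-V^{\hat\pi})\,d\rho_0$.*

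Increasing $p$ costs no privacy, so the sampling term can be made negligible. The remaining terms cannot be improved by any algorithm.

**Theorem 10.** *Let $\delta\le\epsilon^2/100$. Consider any $(\epsilon,\delta)$-DP algorithm that outputs a function $\hat Q$ and a stationary, possibly randomized, policy $\hat\pi$. It may know $\mathcal T$, $\rho_0$ and all of $r$. With suprema over the MDPs having $\zeta=0$,*
$$
\begin{aligned}
\sup\mathbb E\|\hat Q-Q^*\|&\ge c\big(\mathcal R_1(H\Delta)+\mathcal R_m(\Delta)\big),\\
\sup\mathbb E\int(V^*-V^{\hat\pi})\,d\rho_0&\ge cH\,\mathcal R_1(\Delta\log_2m).
\end{aligned}
$$

Theorem 8 and Proposition 9 are proved in Appendix B, and Theorem 10 in Appendix C.

### 3.3 Discussion

**Training with neural networks.** Theorem 5 uses nothing about training except the test (4). One may use any architecture, optimizer, batch size and learning rate, and finish with the contraction updates above if the test is not yet met. The training itself must stay hidden. Its intermediate weights, its running time and any actions chosen from unpublished iterates are not covered.

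**Extending to other Bellman equations.** The proof of Theorem 5 uses only (3) and the fact that $F_r$ takes values in $\mathrm{Lip}$. The theorem therefore also holds when the expectation over next states is replaced by any monotone functional that commutes with adding constants. Examples are the worst case over a public family of kernels and conditional value at risk.

**Limitations.** Our constants are large, and we report no experiments. The optimality in Theorem 10 concerns the error caused by privacy. We do not claim that the sample size in Proposition 9 is optimal.

## 4 Comparisons

**Output perturbation.** The table gives orders of magnitude from (2) in the setting of [WH19], with $d=1$, $\delta>0$ and small $\Delta$. Here $\Lambda=\Delta\sqrt{\ln(1/\delta)}/\epsilon$.

| Method | Error of $\hat Q$ | Policy loss |
|---|---|---|
| Publish $Q^*$ once by Lemma 4, then act greedily | $L^{1/3}(H\sqrt m\,\Lambda)^{2/3}$ | $H^{5/3}L^{1/3}(\sqrt m\,\Lambda)^{2/3}$ |
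| Algorithm 1, and the lower bound | $L^{1/3}((H+\sqrt m)\Lambda)^{2/3}$ | $HL^{1/3}(\Lambda\log m)^{2/3}$ |

The extra power of $H$ is inherent to output perturbation. Appendix C shows that any map from $Q^*$ to a policy that is DP at sensitivity $H\Delta$ has worst-case loss at least $cH\,\mathcal R_1(H\Delta\log_2m)$.

**Noise at every update.** We omit [WH19] from the table because its Theorem 5 does not hold as stated. In the notation of that paper, the sensitivity of an update is taken to contain a factor $1/B$, although all $B$ rewards in a batch can change.

For a counterexample, take one action, $\gamma=0$, the approximator $Q_\theta\equiv\theta$ started at $\theta=0$, $L=1$, one batch and one noise path. Fix $\alpha=\epsilon=1/2$, $\delta=0.01$ and $k=2$, and let $B\to\infty$. The prescribed noise level is $\sigma=O(1/B)$, and $\sqrt\beta\sigma\to0$. The claimed guarantee thus tends to $(1/2,\ 0.01+e^{-8})$-DP. But $|\theta|$ converges in probability to $0$ under $r\equiv0$ and to $\alpha$ under $r\equiv1$. These neighbors are distinguished with probability tending to one, even if a noise path is added to the output.

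## 5 Conclusion

We determined, up to universal constants, the cost of reward privacy in continuous MDPs with a Lipschitz optimal Q-function. One algorithm attains the optimal rates for both the Q-function and the policy. It adds functional noise only $O(1+\log H)$ times, and its fitted Bellman error is of the same order as the error of publishing a single function. Optimal policy rates under higher-order smoothness remain open, as does the optimal sample size.

## A Proof of Lemma 3

Call $\max_ay_{ia}-y_{ia_i}$ the *regret* of row $i$. The exponential mechanism [MT07] chooses $a$ with probability proportional to $\exp(\epsilon_0y_{ia}/(2D))$. It is $\epsilon_0$-DP and has expected regret at most $2D\ln m/\epsilon_0$. By basic or advanced composition [DR14, Section 3.5], running it on $k$ rows with
$$\epsilon_0=\frac{b\epsilon}{\min\{k,\sqrt{8k\ln(1/(b\delta))}\}}$$
uses share $b$. Each row then has expected regret at most $6Db^{-3/2}\psi(k)\ln m$.

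We repeatedly redo the worst rows, an idea used for numerical queries in [SU16, GKM21]. Initially all rows are active. Round $t=0,1,\dots$ has $n_t=\lfloor n/16^t\rfloor$ active rows, and we stop when $n_t=0$. A round has three steps:

1. Choose an action for every active row as above, with share $2^{-t-2}$.
2. Publish the regrets of these choices by Proposition 2, with sensitivity $2D$ and share $2^{-t-2}$. Let $E_t$ be the largest error.
3. Keep active the $\lfloor n_t/16\rfloor$ rows with the largest published regrets, and finalize the others.

The shares sum to at most one, which proves privacy.

Consider a row finalized in round $t$. Together with the rows kept active, it forms a set of more than $n_t/16$ rows, among which its published regret is smallest. Its true regret is therefore at most $2E_t$ plus the average true regret in that set. That average is at most $16$ times the average over all $n_t$ rows.

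Since $\psi(n_t)\le4^{-t}\psi(n)$, the largest regret finalized in round $t$ has expectation at most
$$CD\,2^{3t/2}\psi(n_t)\log_2m\le CD\,2^{-t/2}\psi(n)\log_2m.$$
Summing over $t$ proves the lemma. ∎

## B Proofs of Theorem 8 and Proposition 9

We first derive two inequalities that hold for every buffer. Write $u=u_J$ and $\omega=\|\mathcal B_rV^*-Q^*\|$. Then $\|F_rV^*-V^*\|\le\omega$, so $\|\bar v-V^*\|\le H\omega$. By (3),
$$\|q-Q^*\|\le\gamma\|u-V^*\|+\omega\le\|u-\bar v\|+H\omega.$$
Theorem 5, Lemma 4 and (1) now give
$$\mathbb E\|\hat Q-Q^*\|\le C\big(\mathcal R_1(H\Delta)+\mathcal R_m(\Delta)\big)+H\,\mathbb E\omega.\tag{9}$$

Next, let
$$\xi=\|F_ru-u\|+\sup_s\big(\max_aq(s,a)-q(s,\hat\pi(s))\big).$$
Let $j$ be the level used in step 5. Since $q$ is $L$-Lipschitz, the supremum exceeds the largest regret at a center by at most $L2^{-j}$. Theorem 5, Lemma 3 and (1) therefore give $\mathbb E\xi\le C\mathcal R_1(\Delta\log_2m)$.

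Put $G=q-r-\gamma\mathcal Tu$. Since $u(s)\le q(s,\hat\pi(s))+\xi$, telescoping along a trajectory of $\hat\pi$ gives
$$u(s_0)-V^{\hat\pi}(s_0)\le H\xi+\mathbb E_{\hat\pi}\sum_{t\ge0}\gamma^tG(s_t,a_t).$$
Here $\mathbb E_{\hat\pi}$ averages over the trajectory only. Also $V^*\le u+H\xi+H\omega$, because $\|u-\bar v\|\le H\|F_ru-u\|$. Hence
$$V^*(s_0)-V^{\hat\pi}(s_0)\le H(2\xi+\omega)+\mathbb E_{\hat\pi}\sum_{t\ge0}\gamma^tG(s_t,a_t).\tag{10}$$

*Proof of Theorem 8.* With the exact buffer, taking $x=s$ in the definition of $\mathcal B_r$ shows that $G\le0$. The map $f\mapsto\inf_x\{f(x)+L|\cdot-x|\}$ is nonexpansive and fixes every function in $\mathrm{Lip}$. It sends $Q^*(\cdot,a)$ to $\mathcal B_rV^*(\cdot,a)$. Thus $\omega\le2\zeta$, and the theorem follows from (9) and (10). ∎

*Proof of Proposition 9.* Let
$$\eta=\max_{x\in X,\,a}\ \sup_{v\in\mathrm{Lip}}|\hat{\mathcal T}v(x,a)-\mathcal Tv(x,a)|.$$
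Each $v\in\mathrm{Lip}$ is within $L/(2p)$ of a function that is constant on the $n$ cells and has oscillation at most $L$. So $\eta$ is at most $L/p$ plus $L$ times the largest value of $\hat{\mathcal T}(U\mid x,a)-\mathcal T(U\mid x,a)$, where $U$ ranges over unions of cells.

There are at most $M=2^nm(n+N)$ such differences. By Hoeffding's lemma, their expected maximum is at most $\sqrt{\ln M/(2B)}\le1/p$. Thus $\mathbb E\eta\le2L/p$.

The functions $V^*$ and $Q^*(\cdot,a)$ are in $\mathrm{Lip}$, and $X$ contains all the centers. The argument of Lemma 4 then gives $\omega\le\eta+L/p$, so $\mathbb E\omega\le3L/p$.

It remains to control $G$ outside $X$. Consider the functions
$$f-r(\cdot,a)-\gamma\mathcal Tv(\cdot,a)=f-Q^*(\cdot,a)+\gamma\mathcal T(V^*-v)(\cdot,a),\qquad f,v\in\mathrm{Lip}.\tag{11}$$
Each has oscillation at most $4L$, and each $G(\cdot,a)$ is one of them.

Up to an additive constant, a function in $\mathrm{Lip}$ is within $L/p$ of one of $(p+1)^n$ step functions, obtained by rounding its values at the centers. So there is a fixed family of at most $m(p+1)^{2n}$ functions that approximates every function in (11) within $2L/p$, up to an additive constant.

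For a fixed member $g$ of this family, the probability that $\nu\{g>\max_Xg\}$ exceeds $t$ is at most $(1-t)^N\le e^{-Nt}$. Let $t^*$ be the largest of these measures over the family. Integrating the union bound gives
$$\mathbb Et^*\le\frac{1+\ln m+2n\ln(p+1)}N\le\frac1{\Gamma mp}.$$

On $X$ we have $G\le\eta$, by the definition of $\mathcal B_r$. Hence, for each $a$, we have $G(\cdot,a)\le\eta+4L/p$ outside a set of $\nu$-measure at most $t^*$, and $G(\cdot,a)\le\eta+4L$ everywhere. By coverage,
$$\mathbb E\int G(s,\hat\pi(s))\,d^{\hat\pi}(ds)\le\mathbb E\big[\eta+4L/p+4L\Gamma mt^*\big]\le10L/p.$$
When $s_0\sim\rho_0$, the last term of (10) is $H$ times this integral. The proposition follows from (9) and (10). ∎

## C Proof of Theorem 10

We first prove a lower bound for tables and then embed tables into MDPs. Let $c_0=10^{-7}$.

**Lemma 11.** *Let $\delta\le\epsilon^2/100$ and $0<R\le c_0D\psi(n)\log_2m$. Suppose a mechanism maps tables in $[0,R]^{n\times m}$ to one action per row and is $(\epsilon,\delta)$-DP at sensitivity $D$. Then on some table its expected regret, averaged over the rows, exceeds $R/200$.*

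*Proof.* Suppose not. Put $\mu=\min\{n,\ell\}\ge1$, so that $\psi(n)=\sqrt{n\mu}/\epsilon$. Define
$$\sinh\kappa=40\sqrt{\mu/n},\qquad\theta=\max\{1,\mu/66\},\qquad k=\lfloor\theta/\epsilon\rfloor,\qquad M=2\Big\lfloor\frac{\ln m}{800\kappa}\Big\rfloor+1.$$
Since $\kappa\le\sinh\kappa$, $2k\ge\mu/(66\epsilon)$ and $M\ge\ln m/(800\kappa)$,
$$2MkD\ge\frac{D\psi(n)\ln m}{800\cdot40\cdot66}\ge R.\tag{12}$$

*The random tables.* Label the actions as pairs $(t,\pm1)$ with $t\le m'=\lfloor m/2\rfloor$. If $m$ is odd, the spare action duplicates $(1,+1)$ and is identified with it. For $Z\in\mathbb Z^{n\times m'}$, let
$$y(Z)_{i,(t,\pm1)}=\frac R2\big(1\pm\mathrm{clip}(Z_{it}/M)\big),$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$.

Draw the $Z_{it}$ independently from the even integers, with mass proportional to $e^{-\kappa|z|}$. Let $h_{it}$ be independent uniform signs, and set $Y=Z+h$. By Bayes' rule, the signs are independent given $Y$, with
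$$\mathbb E[h_{it}\mid Y]=\mathrm{sign}(Y_{it})\tanh\kappa.$$

The law of $Y_{it}$ is proportional to $e^{-\kappa|z|}$ on the odd integers. Therefore $\mathbb P(|Y_{it}|\ge M)=e^{-\kappa(M-1)}\ge m^{-1/400}$, and
$$\mathbb P\big(\max_t|Y_{it}|<M\big)\le(1-m^{-1/400})^{m'}\le0.01.\tag{13}$$
For the last inequality, bound the middle expression by $(\ln m)/400$ when $m\le54$, and by $\exp(-m^{0.99}/3)$ when $m\ge55$.

*The test.* If the mechanism chooses $(t_i,\varsigma_i)$ in row $i$, let
$$S=\sum_i\varsigma_ih_{it_i},\qquad E=\{S\ge\tfrac n4\tanh\kappa\}.$$
Let $\mathbb P_0$ and $\mathbb P_1$ refer to the inputs $y(Z)$ and $y(Y)$, respectively.

Under $\mathbb P_0$ the output is independent of $h$, so $S$ is a sum of $n$ independent uniform signs. Also $n\tanh^2\kappa\ge1600\mu/1601$, because $\mu\le n$. Symmetry and Hoeffding's inequality give
$$\mathbb P_0(E)\le\min\{1/2,\ e^{-\mu/33}\}.$$

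Under $\mathbb P_1$, call row $i$ *wrong* if $\varsigma_iY_{it_i}<0$. A wrong row with $\max_t|Y_{it}|\ge M$ has regret at least $R/2$. By our supposition and (13), the expected fraction of wrong rows is at most $0.02$. So with probability at least $0.92$, at most a quarter of the rows are wrong.

Condition on $Y$ and on such an output. Then $S$ has mean at least $\frac n2\tanh\kappa$ and variance $n/\cosh^2\kappa$. By Chebyshev's inequality, $E$ fails with probability at most $16/(n\sinh^2\kappa)\le0.01$. Hence $\mathbb P_1(E)\ge0.91$.

*The contradiction.* By (12), $\|y(Y)-y(Z)\|\le R/(2M)\le kD$. Apply privacy $k$ times along the segment between the two tables, conditionally on $(Z,h)$. This gives
$$\mathbb P_1(E)\le e^\theta\big(\mathbb P_0(E)+\delta/\epsilon\big),\qquad\mathbb P_0(E^c)\le e^\theta\big(\mathbb P_1(E^c)+\delta/\epsilon\big).$$
The hypothesis on $\delta$ implies $\delta/\epsilon\le\min\{0.01,\ e^{-\mu/2}\}$. If $\theta=1$, the second inequality gives $1/2\le0.1e$. If $\theta=\mu/66>1$, the first gives $0.91\le e^{-\theta}+e^{-32\theta}$. Both are false. ∎

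**Corollary 12.** *Let $\delta\le\epsilon^2/100$ and $0<R\le c_0D\psi(n)$. Any estimator of $z\in[0,R]^n$ that is $(\epsilon,\delta)$-DP at sensitivity $D$ has $\mathbb E\|\hat z-z\|\ge R/400$ for some $z$.*

*Proof.* Given a table with two columns, estimate $z_i=(R+y_{i1}-y_{i2})/2$, and choose the first column when $\hat z_i\ge R/2$. This is DP at sensitivity $D$, and row $i$ has regret at most $2|\hat z_i-z_i|$. Apply Lemma 11 with $m=2$. ∎

*Proof of Theorem 10.* Given $k$ and $D$, we choose a number of cells $n$, a height $R$ and bump functions $\chi_1,\dots,\chi_n$.

- If no level is affordable for $(k,D)$, take $n=1$, $\chi_1\equiv1$ and $R=c_0D\psi(k)$.
- Otherwise take $j=\mathrm{lev}_k(D)+1$, $n=2^{jd}$ and $R=c_0L2^{-j}$. Let $\chi_i:\mathcal S\to[0,1]$ be $2^{j+2}$-Lipschitz, vanish outside the interior of cell $i$, and equal $1$ exactly on the concentric cube of half the side.

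In both cases,
$$\tfrac14c_0\mathcal R_k(D)\le R\le c_0D\psi(kn).$$
For $z\in[0,R]^n$, the function $\sum_iz_i\chi_i=\max_iz_i\chi_i$ is in $\mathrm{Lip}$, and this embedding preserves supremum distances. For a table $y$, write $f_y(s,a)=\sum_iy_{ia}\chi_i(s)$.

Let $\rho_0$ be uniform on the union of the sets $\{\chi_i=1\}$. Under the *reset dynamics* $\mathcal T(\cdot\mid s,a)=\rho_0$, the difference $Q^*-r$ is constant.

*Policy loss.* Take $(k,D)=(1,\Delta\log_2m)$, the reset dynamics and $r=f_y$. Then $\zeta=0$. Given $\hat\pi$, draw a uniform state from each set $\{\chi_i=1\}$ and an action from $\hat\pi$ at that state. This is a selection mechanism that is DP at sensitivity $\Delta$. Its expected average regret equals $H^{-1}\mathbb E\int(V^*-V^{\hat\pi})\,d\rho_0$. Lemma 11 gives the second bound of the theorem.

*The term $\mathcal R_m(\Delta)$.* Take $(k,D)=(m,\Delta)$, the reset dynamics and $r=f_y$. The function $\hat Q-\gamma\int\max_a\hat Q\,d\rho_0$ estimates $r$, and hence all $mn$ entries of $y$, within $2\|\hat Q-Q^*\|$. Corollary 12 gives $\mathbb E\|\hat Q-Q^*\|\ge R/800$ for some $y$.

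*The term $\mathcal R_1(H\Delta)$.* Take $(k,D)=(1,H\Delta)$, make every state absorbing, and let $r(s,a)=H^{-1}\sum_iz_i\chi_i(s)$. Then $Q^*(\cdot,a)=\sum_iz_i\chi_i$, and vectors within distance $H\Delta$ give neighboring rewards. Corollary 12 gives $\mathbb E\|\hat Q-Q^*\|\ge R/400$ for some $z$.

The larger of $\mathcal R_m(\Delta)$ and $\mathcal R_1(H\Delta)$ is at least half their sum, which proves the first bound. ∎

Finally, we verify the claim about output perturbation in Section 4, again for $\delta\le\epsilon^2/100$. Take $(k,D)=(1,H\Delta\log_2m)$, the reset dynamics and $r=f_y-\gamma\int\max_af_y\,d\rho_0$, so that $Q^*=f_y$. A map from $Q^*$ to a policy that is DP at sensitivity $H\Delta$ yields a selection mechanism that is DP at sensitivity $H\Delta$. By Lemma 11, its loss on some table is at least $HR/200\ge cH\,\mathcal R_1(H\Delta\log_2m)$.
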